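# A Short Convergence Proof for the Navigation Vector Field of 3D Nonholonomic Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the navigation vector field of He, Yao, Sun and Li, which guides a nonholonomic robot in 3D to a target position with a prescribed heading. Their main theorem describes its invariant planes and shows that every nonconstant integral curve, except those on one ray, approaches the target with that heading. We prove the whole theorem with one differentiation and one limit, using the classical fact that inversion in the unit sphere makes this field constant. The same substitution applies to the closed loop in an obstacle-free environment. For the original controller it gives convergence from positions off the target axis when the initial attitude error is zero, and an example shows that arbitrary errors cannot be allowed. With a simpler reference attitude it gives convergence from almost every initial position and attitude.

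## I. Introduction

Motion planning for fixed-wing aircraft and underwater vehicles must respect a nonholonomic constraint: the vehicle translates only along its own heading. A velocity vector field (VF) suits this constraint, since it assigns a desired heading to every position. When the terminal heading is also prescribed, one must show both that the integral curves approach the target and that they do so in the right direction.

In the plane, Panagou [2] studied a family of fields that includes the dipole $(x^2-y^2,\,2xy)$. There the integral curves are found in polar coordinates, and convergence is read from the classification of planar singular points. He, Yao, Sun and Li [1] proposed the 3D counterpart, and their main theorem [1, Theorem 1] establishes its navigation properties. More recent work on 3D vehicles deforms a given field to match the initial heading [3], or designs a different feedback by backstepping [4].

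However, the proof in [1] is long. It changes to cylindrical and then spherical coordinates, separates variables, and represents each off-axis integral curve as the intersection of two surfaces. The terminal tangent is then computed from the surface normals, and its sign needs a further argument.

We instead write down the motion itself. The field generates *special conformal transformations*, which are well known to consist of an inversion, a translation and an inversion [5, Sec. 4.1]. In the plane this is the textbook solution of $\dot w=w^2$ by the substitution $1/w$. This fact is not new, although we know of no earlier use of it for the theorem in question. We verify it in one line, so the proof of that theorem quotes only the uniqueness of solutions of differential equations. The paper makes three contributions.

1. We prove all parts of [1, Theorem 1]. The proof needs no curvilinear coordinates, no reduction to a plane and no equations for the integral curves. It also gives the exact trajectories and their rate of convergence.
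2. We treat the obstacle-free closed loop by the same method. For zero initial attitude error we recover [1, Theorem 2] wherever its controller is defined. For a reference attitude that is smooth away from the target, we prove convergence from almost every initial state.
3. We show that [1, Theorem 2] is false if it is read as allowing every initial attitude.

Section II fixes the model and the problem. Section III contains the main proof and the closed-loop analysis. Section IV gives the counterexample, and Section V concludes. All statement numbers and comments concerning [1] refer to its arXiv text.

*Notations*: We write $p=[x\ \ y\ \ z]^{\rm T}$, and $e_x,e_y,e_z$ for the standard basis. The positive $x$-semiaxis is $\mathcal X_+=\{xe_x:x>0\}$. The inversion of $p\neq0$ is $p^*=p/\|p\|^2$. It is continuous and satisfies $p^{**}=p$, $\|p^*\|=1/\|p\|$, and $(p/t)^*=tp^*$ for real $t\ne0$.

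## II. Preliminaries and Problem Formulation

### A. Nonholonomic Robot Modelling

The robot has position $p\in\mathbb R^3$ and attitude $R\in{\rm SO}(3)$. Its inputs are a forward speed $v_x$ and a body angular velocity $\Omega$, and it obeys

$$\dot p=v_xRe_x,\qquad \dot R=R\,\Omega^\wedge, \tag{1}$$

where $\Omega^\wedge$ is the matrix of the map $w\mapsto\Omega\times w$. For $v_x>0$, the direction of motion is the heading $Re_x$.

### B. Problem Formulation

We place the target at the origin and take $e_x$ as the desired heading. The objective is

$$p(t)\to0\quad\text{and}\quad R(t)e_x\to e_x\qquad\text{as }t\to\infty. \tag{2}$$

We first study the integral curves of the VF, and then a robot that tracks it.

## III. Motion Planning in Obstacle-Free Environments

### A. Vector Field Analysis

**Definition 1.** A VF $F$ *lies in* a subspace $\Sigma$ if $F(\Sigma)\subseteq\Sigma$. An integral curve *reaches the origin with tangent $e_x$* if it exists for all $t\ge0$, and $p(t)\to0$ and $\dot p(t)/\|\dot p(t)\|\to e_x$ as $t\to\infty$.

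The second notion is what [1] calls passing through the origin along the positive $x$-direction. It has to be a limit, because the origin is an equilibrium.

**Theorem 1** ([1, Theorem 1]). *Consider $\dot p=F(p)$, $p(0)=p_0$, for the navigation vector field*

$$F(p)=[\,x^2-y^2-z^2\ \ \ 2xy\ \ \ 2xz\,]^{\rm T}=2(p\cdot e_x)\,p-\|p\|^2e_x .$$

1. *For $(a,b)\neq(0,0)$, $F$ lies in the plane $\Sigma_{ab}=\{ay+bz=0\}$. These planes and the $x$-axis are positively invariant.*
2. *If $p_0\in\mathcal X_+$, the integral curve escapes to infinity in finite time. For every other $p_0\neq0$, it reaches the origin with tangent $e_x$.*
3. *The origin is the only singular point of $F$, and it attracts all initial conditions outside a set of measure zero.*

*Proof.* 1) We have $aF_y+bF_z=2x(ay+bz)$, so $F$ lies in $\Sigma_{ab}$. Along a solution, $\sigma=ay+bz$ obeys the linear equation $\dot\sigma=2x(t)\sigma$, so it stays zero if it starts at zero. The $x$-axis is $\Sigma_{10}\cap\Sigma_{01}$.

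2) Let $p_0\ne0$, and set

$$q(t)=p_0^*-te_x,\qquad p(t)=q(t)^*. \tag{3}$$

Then $p(0)=p_0$ and, as long as $q\neq0$,

$$\dot p=\frac{2(q\cdot e_x)\,q}{\|q\|^4}-\frac{e_x}{\|q\|^2}=2(p\cdot e_x)\,p-\|p\|^2e_x=F(p).$$

Since $F$ is smooth, (3) is the unique solution.

The vector $q(t)$ vanishes at some $t>0$ exactly when $p_0\in\mathcal X_+$. In that case $\|p\|=1/\|q\|\to\infty$ as $t\uparrow1/\|p_0\|$. Otherwise the solution exists for all $t\geq0$, and $q/t\to-e_x$. As $F$ is homogeneous of degree two,

$$tp=(q/t)^*\to-e_x,\qquad t^2\dot p=F(tp)\to F(-e_x)=e_x. \tag{4}$$

Hence $p\to0$ and $\dot p/\|\dot p\|\to e_x$.

3) Clearly $F(0)=0$, and by 2) no other point is an equilibrium. Also by 2), the origin attracts everything except the null set $\mathcal X_+$. ∎

**Remark 1.** By (4), $\|p(t)\|\sim1/t$. The circles described in [1] also follow from (3). For $p_0$ off the $x$-axis, write $q=\xi(t)e_x+\eta w$, where the number $\eta>0$ and the unit vector $w\perp e_x$ are constant. Then $p\cdot w=\eta\|p\|^2$. In the plane spanned by $e_x$ and $w$, this is the circle through the origin with center $w/(2\eta)$.

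Other targets are handled by a rigid change of coordinates.

**Corollary 1.** *Let $p_d\in\mathbb R^3$, $R_d\in{\rm SO}(3)$ and $e_d=R_de_x$. Every integral curve of $\tilde F(p)=R_dF(R_d^{\rm T}(p-p_d))$ that starts outside $\{p_d+\lambda e_d:\lambda\ge0\}$ tends to $p_d$, and its unit tangent tends to $e_d$.*

*Proof.* Apply Theorem 1 to $R_d^{\rm T}(p-p_d)$. ∎

**Remark 2.** The inner factor $R_d^{\rm T}$ is missing in [1, Corollary 1], and it is needed. Take $p_d=0$ and $R_de_x=e_y$. Without that factor the field equals $-y^2e_y$ on the positive $y$-semiaxis, so the arrival direction there is $-e_d$.

### B. Controller Design

A *reference attitude* is a smooth map $R_a$ from an open subset of $\mathbb R^3\setminus\{0\}$ to ${\rm SO}(3)$ with $R_ae_x=F/\|F\|$. With $r^2=y^2+z^2$, the choice in [1] is

$$R_a^0=\Big[\tfrac{F}{\|F\|}\ \ \tfrac{G\times F}{\|G\times F\|}\ \ \tfrac{G}{\|G\|}\Big],\qquad G=[\,2xr^2\ \ \ y(r^2-x^2)\ \ \ z(r^2-x^2)\,]^{\rm T}.$$

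Here $F\cdot G=0$ and $\|G\|=r\|p\|^2$, so $R_a^0$ is defined exactly off the $x$-axis.

As noted in [1], the last two columns may be chosen differently. The inversion suggests the half-turn about $p$,

$$Q(p)=\frac{2pp^{\rm T}}{\|p\|^2}-I\in{\rm SO}(3),$$

because the Jacobian of $p\mapsto p^*$ is $-Q(p)/\|p\|^2$. We have $Q^2=I$, $Q(\lambda p)=Q(p)$ for $\lambda\ne0$, and $Qe_x=F/\|p\|^2=F/\|F\|$. Thus $Q$ is a reference attitude on all of $\mathbb R^3\setminus\{0\}$.

Given $R_a$ and gains $k_v,k_w>0$, the control law of [1] is

$$v_x=k_v\|p\|,\qquad \Omega^\wedge=-k_w\log R_e+R^{\rm T}\dot R_aR_e,\qquad R_e=R_a^{\rm T}R. \tag{5}$$

It is based on the logarithmic feedback of [6]. Throughout, the initial error $E=R_e(0)$ has rotation angle less than $\pi$, so that the logarithm is defined and smooth.

Since $\dot R_a^{\rm T}=-R_a^{\rm T}\dot R_aR_a^{\rm T}$, equations (1) and (5) give $\dot R_e=-k_wR_e\log R_e$. Substitution shows that its solution is

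$$R_e(t)=\exp\big(e^{-k_wt}\log E\big), \tag{6}$$

which tends to $I$. In the variable $q=p^*$, the position equation becomes

$$\dot q=-k_v\|q\|\,u,\qquad u=Q(p)Re_x,\quad \|u\|=1. \tag{7}$$

**Lemma 1.** *For any reference attitude, a solution of (1), (5) that exists for all $t\ge0$ satisfies either (2) or $\|p(t)\|\to\infty$.*

*Proof.* By (6), $\|u-e_x\|=\|Re_x-R_ae_x\|=\|R_ee_x-e_x\|\to0$. Let $s(t)=k_v\int_0^t\|q\|\,{\rm d}\tau$, which is the arc length of $q$.

If $s$ is bounded, then $q$ converges. Its limit is $0$ because $\|q\|$ is integrable, so $\|p\|\to\infty$.

If $s\to\infty$, then $\dot q/\dot s=-u\to-e_x$, and l'Hôpital's rule gives $q/s\to-e_x$. Hence $p\to0$ and $Re_x=Q(q/s)u\to Q(-e_x)e_x=e_x$. ∎

**Theorem 2.** *Consider the closed loop (1), (5) with initial position $p_0\neq0$ and an initial error $E$ of angle less than $\pi$.*

1. *Let $E=I$. Suppose that $R_a=R_a^0$ and $p_0$ is off the $x$-axis, or that $R_a=Q$ and $p_0\notin\mathcal X_+$. Then the solution exists for all $t\geq0$ and satisfies (2).*
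2. *Let $R_a=Q$. Then the solution exists for all $t\ge0$. For each $E$, the positions $p_0$ for which (2) fails are contained in a single ray from the origin. In particular, (2) holds for almost every initial state in $\mathbb R^3\times{\rm SO}(3)$.*

*Proof.* If $E=I$, then $R=R_a$ and $u=e_x$. If $R_a=Q$, then $u=R_e(t)e_x$. In both cases $u$ is a function of time that does not depend on $p_0$. Equation (7) is then globally Lipschitz in $q$ and has the equilibrium $0$. Its solution from $p_0^*$ therefore exists for all $t\ge0$ and never vanishes. It gives the closed-loop solution $p=q^*$, $R=R_a(p)R_e$ as long as $p$ is in the domain of $R_a$, which is automatic for $R_a=Q$.

1) Here $q$ stays on the closed half-line $\{p_0^*-\lambda e_x:\lambda\ge0\}$. This half-line misses the $x$-axis if $p_0$ does, so $p$ stays in the domain of $R_a$. It also misses the origin, so $p$ is bounded. Lemma 1 gives (2).

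2) Let $q_1,q_2$ be two solutions with the same $E$. By (7), $\frac{\rm d}{{\rm d}t}\|q_i\|=-k_v\,u\cdot q_i$, and so

$$\frac{\rm d}{{\rm d}t}\big(\|q_1\|\|q_2\|\big)=-k_v\,u\cdot\big(\|q_2\|q_1+\|q_1\|q_2\big)=\frac{\rm d}{{\rm d}t}(q_1\cdot q_2).$$

Thus $\|q_1\|\|q_2\|-q_1\cdot q_2$ is constant. If both solutions violate (2), then $q_1,q_2\to0$ by Lemma 1, and the constant is zero. By the equality case of the Cauchy–Schwarz inequality, $q_1(0)$ and $q_2(0)$ lie on the same ray. So do the two initial positions.

The failing pairs $(p_0,E)$ form a Borel set, which is therefore null by Fubini's theorem. The diffeomorphism $(p_0,E)\mapsto(p_0,Q(p_0)E)$ preserves null sets. The excluded states, with $p_0=0$ or error angle $\pi$, also form a null set. ∎

**Remark 3.** The conserved quantity is the Minkowski product of the null vectors $(\|q_i\|,q_i)$. The underlying Möbius symmetry is familiar from the Kuramoto model on a sphere [7].

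## IV. An Example with Nonzero Attitude Error

The statement of [1, Theorem 2] asserts (2) for all $p_0\notin\mathcal X_+\cup\{0\}$ and does not mention the initial attitude. Its proof replaces $R$ by $R_a$, which is exact when $E=I$. We now show that an arbitrarily small initial error can cause divergence from a position off the $x$-axis. This holds for all gains, and for both $R_a^0$ and $Q$.

Let $Z(\alpha)$ be the rotation by $\alpha$ about $e_z$. On the half-plane $p=\rho[\cos\varphi\ \ \sin\varphi\ \ 0]^{\rm T}$, with $\rho>0$ and $0<\varphi<\pi$, both reference attitudes have the form $Z(2\varphi)C$. The constant matrix is $C=[e_x\ \ e_z\ \ {-e_y}]$ for $R_a^0$, and $C=[e_x\ \ {-e_y}\ \ {-e_z}]$ for $Q$.

Fix $\varepsilon_0\in(0,\pi/2)$, and put $\varepsilon(t)=\varepsilon_0e^{-k_wt}$ and $R=Z(2\varphi-\varepsilon)C$. Then $R_e=C^{\rm T}Z(-\varepsilon)C$ has the form (6). Hence $(p,R)$ solves the closed loop provided that it stays in the half-plane and

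$$\dot\rho=k_v\rho\cos(\varphi-\varepsilon),\qquad \dot\varphi=k_v\sin(\varphi-\varepsilon).$$

Consider the second equation and the strip $0<\varphi<\varepsilon(t)$. At $\varphi=0$ we have $\dot\varphi<0$, and at $\varphi=\varepsilon$ we have $\dot\varphi=0>\dot\varepsilon$. So both edges are crossed only outwards. For each integer $n\geq1$, the solution $\varphi_n$ with $\varphi_n(n)=\varepsilon(n)/2$ therefore lies in the strip on $[0,n]$.

Take $\varphi(0)$ to be a subsequential limit of $\varphi_n(0)$. By continuous dependence, $\varphi$ stays in the closed strip for all $t\ge0$. It never touches an edge, since it would then leave.

This motion stays off the $x$-axis, so the controller is always defined. However, $\dot\rho\ge k_v\rho\cos\varepsilon_0$, and so $\|p\|\to\infty$.

## V. Conclusion

The trajectories of the navigation vector field are inversions of uniform straight-line motions, and the main theorem of [1] follows directly from this. In an obstacle-free environment, the same substitution proves closed-loop convergence for the original controller from off-axis positions with zero attitude error. With the half-turn reference attitude, it proves convergence from almost every initial state. The obstacle avoidance and multi-robot constructions of [1] have not been considered here.
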